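# Learning open quantum systems in linear evolution time

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed quantum system can be predicted for time $T$ after being observed for a time proportional to $T$. This is the Heisenberg limit. The coefficients of a Lindbladian can in general be learned only at the standard quantum limit, so known algorithms for open systems need time proportional to $T^2$.

We show that linear time suffices for every finite-dimensional Markovian system. For any linear model with $p$ parameters, our algorithm uses total evolution time $O(p^2T/\delta^2)$. It outputs a Lindbladian that no adaptive experiment of duration $T$ can distinguish from the true one with advantage more than $\delta$. The bound does not depend on the dimension, the interaction strength, or the noise. For $n$ qubits on a lattice it is $O(n^2T/\delta^2)$, and for $T\ge n$ we prove a lower bound that matches it jointly in all three parameters.

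Consequently, one data set determines every property of the system to the best precision that an experiment of duration $T$ could reach. We also give a polynomial-time algorithm, still linear in $T$, for sparse Lindbladians of unknown structure.

## 1 Introduction

We learn the generator of a quantum system in order to predict what the system will do. How long must we observe a system before we can predict it for time $T$? For closed systems the answer is known. The coefficients of a local Hamiltonian can be learned to error $\varepsilon$ in evolution time proportional to $1/\varepsilon$ [HTFS23, BLMT24], and an error much smaller than $1/T$ in the generator is harmless up to time $T$. So the observation time can be proportional to the prediction time.

Open systems appear to be different. Their Markovian dynamics $e^{t\mathcal L}$ is generated by a Lindbladian

$$\mathcal L(\rho)=-i[H,\rho]+\sum_a\Big(L_a\rho L_a^\dagger-\tfrac12\{L_a^\dagger L_a,\rho\}\Big),$$

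with Hamiltonian $H$ and jump operators $L_a$. On $n$ qubits it can be expanded over non-identity Paulis as

$$\mathcal L(\rho)=-i\sum_P h_P[P,\rho]+\sum_{P,Q}D_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big),\qquad D\succeq0.\tag{1.1}$$

Lewis, Tang, and Wright [LTW26] learn the coefficients of a local Lindbladian in evolution time $O(gd^2\log(n)/\varepsilon^2)$, where $g$ is the single-site energy and $d$ is the degree. They also prove that the factor $1/\varepsilon^2$ is necessary. Predicting for time $T$ by this route therefore costs time $T^2$.

Their lower bound also suggests that coefficients are the wrong target. Its hard instances hide a Hamiltonian term behind a matching perturbation of the jump operators. The coefficients change but the dynamics hardly does, and a learner who wants to predict has no need to tell these instances apart.

We therefore ask directly for a model that cannot be told from the real system. Let $\Delta_T(\mathcal L,\mathcal L')$ be the largest difference in acceptance probability between $\mathcal L$ and $\mathcal L'$ over all experiments of total evolution time at most $T$. The experiments may use ancillas, entanglement, error correction, and feedback. We call $\widehat{\mathcal L}$ a **$(T,\delta)$-twin** of $\mathcal L$ if $\Delta_T(\mathcal L,\widehat{\mathcal L})\le\delta$.

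### 1.1 Results

A *model with $p$ parameters* is a known compact set $\mathcal C$ of Lindbladians that lies in a real affine space of dimension $p\ge1$. We write $\Lambda$ for the largest diamond norm of an element of $\mathcal C$.

**Theorem 1.1 (Learning a twin).** Let $\mathcal C$ be a model with $p$ parameters, let $T>0$, and let $0<\delta<1$. There is an algorithm that, given access to $e^{t\mathcal L}$ for an unknown $\mathcal L\in\mathcal C$, outputs $\widehat{\mathcal L}\in\mathcal C$ with the following guarantees.

1. (Accuracy) With probability at least $0.99$, $\widehat{\mathcal L}$ is a $(T,\delta)$-twin of $\mathcal L$.
2. (Evolution time) The total evolution time is $O(p^2T/\delta^2)$, with an absolute constant.
3. (Experiments) If $\Lambda T\ge1$, the algorithm runs $O(p^2/\delta^2+p^2\log^2(2\Lambda T))$ experiments. Each ends by measuring one qubit.
4. (Time resolution) If $\Lambda T\ge1$, each query lasts $\Omega(\delta/(\sqrt p\,\Lambda^2T))$.

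To our knowledge, no earlier algorithm achieves $o(T^2)$ for general Lindbladians, even on one qubit. The table gives two special cases. Its middle column applies [LTW26] with $\varepsilon=\Theta(\delta/(nT))$.

| Class on $n$ qubits | Through coefficients | Theorem 1.1 |
|---|---|---|
| Finite range on a known lattice | $O(gn^2T^2\log(n)/\delta^2)$ | $O(n^2T/\delta^2)$ |
| $k$-local, unknown structure | $O(gn^{2k}T^2\log(n)/\delta^2)$ | $O(n^{2k}T/\delta^2)$ |

The first row is optimal, with no logarithmic loss, once $T\ge n$.

**Theorem 1.2 (Lower bound).** Let $n\ge2$, $T\ge1$, and $0<\delta\le1/60$. Consider two-local Lindbladians of range two on a line of $n$ qubits, with coefficients $O(1)$. Any algorithm that outputs a $(T,\delta)$-twin of each of them with probability at least $2/3$ has total evolution time

$$\Omega\big(nT\min\{n,T\}/\delta^2\big).$$

For Hamiltonians on a lattice, time $O(nT\log(n)/\delta)$ suffices [HTFS23]. So dissipation raises the cost in $n$ and $\delta$, but not in $T$.

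Theorem 1.1 does not bound computation. Our third result does, and it needs no knowledge of the structure. Call $\mathcal L$ *$m$-sparse* if at most $m$ distinct Paulis occur in (1.1). They may have any weight. A $k$-local Lindbladian is $O(n^k)$-sparse, and one of degree $d$ is $O(nd)$-sparse.

**Theorem 1.3 (Structure learning in polynomial time).** Let $\mathcal L$ be $m$-sparse, with unknown Paulis and with coefficients of magnitude at most $1$. For $T\ge1$, one can learn a $(T,\delta)$-twin of $\mathcal L$ with probability at least $0.99$ in total evolution time $\mathrm{poly}(m)\,T/\delta^2$. The gate count and classical running time are $\mathrm{poly}(n,m,T,1/\delta)$.

Section 4.4 derives several consequences.

- Every function of $\mathcal L$ is estimated, simultaneously, to within a factor of two of the best precision possible in time $T$ at that particular $\mathcal L$.
- Quantum channels can be learned well enough to fool all $T$-query experiments using $O(p^2T/\delta^2)$ queries.
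- On a lattice, twins of all constant-size regions can be learned together in time $O(T\log(n)/\delta^2)$.

Unlike [LTW26], we use noiseless ancillas, entangling control, and short queries. Short queries are unavoidable: at any fixed time resolution, a twin costs $\Omega(T^2)$ already on two qubits (Proposition 6.3).

### 1.2 Technical overview

**The difficulty.** Consider one qubit with jump operator $Z$. Changing its dephasing rate by $\theta$ takes time $1/\theta^2$ to detect. Tilting the jump operator to $Z+\theta X$ can be detected in time $1/\theta$, using error correction. If the tilt comes with the Hamiltonian $\theta Y$, detection again takes time $1/\theta^2$.

A twin must therefore be accurate to $1/T$ in some directions, while only $1/\sqrt T$ is attainable in others. These directions mix coherent and dissipative coefficients, and they depend on the unknown Lindbladian. With several noise rates, every intermediate scale can occur too.

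**Our algorithm.** We use experiments, called probes, that turn $\mathcal L$ into the precession and decay of a single clock qubit. The clock's coherence evolves as $e^{tz(\mathcal L)}$, where $z$ is a complex *linear* functional. If it decays at rate $\gamma_z$, a constant number of runs, each of duration at most $T$, resolves $z(\mathcal L)$ to about $1/T+\gamma_z$.

Agreement at this resolution on all probes is enough to fool every experiment. To see why, extend the line through $\mathcal L$ and $\widehat{\mathcal L}$ to complex parameters. The values of the probes form the numerical range of a generator, which controls the growth of its semigroup. So the acceptance probability of any experiment is an analytic function that stays bounded on a large disc. By Cauchy's estimate it is nearly constant near the center.

What remains is a linear regression problem in $p$ dimensions. There are infinitely many probes, but $2p$ well-chosen ones control all the others. The right choice depends on the unknown rates $\gamma_z$. A twin for time $S$ determines these rates well enough to choose the probes for time $2S$, so we double $S$ until it reaches $T$.

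**Our lower bound.** We use local noise to prevent parallel estimation. Dephasing makes half of a chain classical. Correlated dephasing leaves the other half with only one long-lived qubit. Each experiment can then read only one signed sum of the $n/2$ unknown couplings, whereas a twin must get all signed sums right.

### 1.3 Related work

**Lindbladian learning.** Besides [LTW26], there are algorithms for local [ACG+26, MBFR26], sparse [RIG+26], and arbitrary [CY26] Lindbladians. Their guarantees for the full generator use a fixed norm and cost at least $1/\varepsilon^2$.

The closest work is that of Romanov et al. [RIG+26]. They learn, at the Heisenberg limit, the Hamiltonian terms whose Paulis are not products of at most two Paulis from the dissipator. They show that the other terms require $1/\varepsilon^2$ in the worst case. This does not give a twin. If the qubit above dephases along a generic axis, all three Paulis occur in its dissipator, yet some combinations of coefficients must be known to $1/T$. Section 5.2 adapts their method for finding supports, together with the isolation idea of [ACE+25].

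**Quantum metrology.** For known noise, a Hamiltonian parameter is Heisenberg-limited exactly when its generator lies outside the Lindblad span [DCS17, ZZPJ18]. See [GZJD20] for several parameters. The idea of reducing the dynamics to one dephasing logical qubit comes from this literature, in particular [ZZPJ18, ZJ21]. Those results are asymptotic and tailor the experiment to a known point. We give a uniform finite-time guarantee when the noise is unknown as well.

**Discrimination and tomography.** The distance $\Delta_T$ is a continuous-time form of the distance between quantum combs [CDP08]. Bounds on such distances are usually proved with dilations [YF17, HMNW25], and error exponents for Lindbladians are studied in [SLPH26]. We prove the estimate that we need directly. For channels, [CGO+26] shows that tomography in diamond norm loses Heisenberg scaling away from a boundary regime of Kraus ranks. Our linear bound holds for all channels.

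**Classical tools.** We use the Lumer–Phillips growth bound [LP61] and a determinant exchange argument from optimal design [KW60, BMV23]. Our doubling schedule follows [KLY15, HKOT23]. Our lower bound embeds the hypercube instance for linear bandits [LS20] in a local Lindbladian.

### 1.4 Discussion

Measured by what the learned model can predict, Heisenberg scaling survives arbitrary Markovian noise. Several questions remain open.

1. Can $O(n^2T/\delta^2)$ be reached in polynomial time, or for an unknown graph of bounded degree? The polynomial in Theorem 1.3 is far from optimal.
2. Theorem 1.2 shows that $p^2$ is necessary for some models. Is it necessary for the model of all $k$-local Lindbladians?
3. What is the exact trade-off between evolution time and time resolution?

## 2 Preliminaries

The system has dimension $N$. Operators and superoperators on it act as the identity on ancillas. We write $\|\cdot\|$ for the Euclidean and operator norms. Inner products are linear in the second argument. For qubits, $\Phi$ is the maximally entangled state of the system with a copy of itself, so the vectors $P\Phi$ form the Bell basis.

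The diamond norm $\|\mathcal M\|_\diamond$ is the supremum of $\|\mathcal M(X)\|_1$ over all matrices $X$ on the system and an ancilla with $\|X\|_1\le1$. Here $X$ need not be Hermitian, and $\mathcal M$ need not preserve Hermiticity. This norm is submultiplicative, equals $1$ on channels, and is attained at a rank-one $X$ with an ancilla of dimension $N$ [Wat18, Section 3.3].

**Definition 2.1 (Strategies).** A strategy is a finite rooted tree acting on a quantum memory. At each internal node it applies a quantum instrument. The outcome selects a child and a duration $t\ge0$, and $e^{t\mathcal L}$ is then applied to one register of the memory. The leaves carry outputs. The total evolution time is the largest sum of durations along a branch.

Both learners and the experiments defining $\Delta_T$ are strategies. The function $\Delta_T$ is symmetric and satisfies the triangle inequality.

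On the disc $|\zeta|\le1/3$ we have $\operatorname{Re}e^\zeta\ge e^{-1/3}\cos(1/3)\ge2/3$. Integrating along a segment gives

$$|e^\zeta-e^{\zeta'}|\ge\tfrac23|\zeta-\zeta'|\qquad\text{for }|\zeta|,|\zeta'|\le\tfrac13.\tag{2.1}$$

## 3 Probes of a Lindbladian

### 3.1 Probes and their experiments

**Definition 3.1 (Probe).** A probe consists of a unit vector $\psi_0$ and a unitary $W$ on the system and a finite-dimensional ancilla. Put $\psi_1=W\psi_0$. We identify the probe with the functional

$$z(\mathcal M)=\operatorname{tr}\big(W\,\mathcal M(|\psi_0\rangle\langle\psi_1|)\big).$$

This functional is linear, with $z(\mathrm{id})=1$ and $|z(\mathcal M)|\le\|\mathcal M\|_\diamond$. For an operator $A$ on the system, write $\langle A\rangle_b=\langle\psi_b,A\psi_b\rangle$ and

$$x(A)=WA\psi_0,\qquad y(A)=A\psi_1,\qquad u(A)=x(A)-y(A).$$

Directly from the definition,

$$\begin{aligned}z(\rho\mapsto A\rho B^\dagger)&=\langle y(B),x(A)\rangle,\\ z(\rho\mapsto B^\dagger A\rho)&=\langle x(B),x(A)\rangle=\langle B^\dagger A\rangle_0,\\ z(\rho\mapsto\rho B^\dagger A)&=\langle y(B),y(A)\rangle=\langle B^\dagger A\rangle_1.\end{aligned}\tag{3.1}$$

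Hence, for a Lindbladian,

$$z(\mathcal L)=-i\big(\langle H\rangle_0-\langle H\rangle_1\big)+\sum_a\Big(i\operatorname{Im}\langle y(L_a),x(L_a)\rangle-\tfrac12\|u(L_a)\|^2\Big).\tag{3.2}$$

The *decay rate* of the probe is $\gamma_z(\mathcal L)=-\operatorname{Re}z(\mathcal L)=\frac12\sum_a\|u(L_a)\|^2\ge0$.

**Lemma 3.2 (Clock experiment).** Let $z$ be a probe and let $\|\mathcal L\|_\diamond\le\Lambda$. With $r$ queries of duration $t/r$, one can prepare the qubit state

$$\frac12\begin{pmatrix}1&c\\ \bar c&1\end{pmatrix},\qquad\text{where }\big|c-e^{tz(\mathcal L)}\big|\le t^2\Lambda^2/r.$$

In this state, $c=\langle X\rangle-i\langle Y\rangle$.

*Proof.* Put $\tau=t/r$. Start a clock qubit in $|+\rangle$ and repeat the following $r$ times.

1. Prepare $\psi_0$ and apply $W$ controlled on the clock being $1$.
2. Apply $e^{\tau\mathcal L}$.
3. Apply $W$ controlled on the clock being $0$, and discard everything but the clock.

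Each repetition fixes the diagonal of the clock's state and multiplies its $(0,1)$ entry by $z(e^{\tau\mathcal L})$. So $c=z(e^{\tau\mathcal L})^r$. The numbers $z(e^{\tau\mathcal L})$ and $e^{\tau z(\mathcal L)}$ have modulus at most $1$. By Taylor's theorem, each is within $\tau^2\Lambda^2/2$ of $1+\tau z(\mathcal L)$. Their $r$-th powers therefore differ by at most $r\tau^2\Lambda^2$. ∎

### 3.2 Probes control all experiments

Define the *coherence time* of a probe at horizon $T$, and the associated seminorm, by

$$t_z(\mathcal L,T)=\frac1{1/T+\gamma_z(\mathcal L)},\qquad\|\mathcal M\|_{\mathcal L,T}=\sup_z\;t_z(\mathcal L,T)\,|z(\mathcal M)|.$$

We will use the elementary bounds

$$t_z(\mathcal L,T)\le T,\qquad t_z(\mathcal L,2T)\le2t_z(\mathcal L,T),\qquad t_z(\mathcal L,T)\sqrt{\gamma_z(\mathcal L)}\le\sqrt T/2.\tag{3.3}$$

The next lemma is the Lumer–Phillips bound for the diamond norm.

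**Lemma 3.3.** Let $\mathcal M$ be any superoperator. If $\operatorname{Re}z(\mathcal M)\le\mu$ for every probe with ancilla dimension $N$, then $\|e^{t\mathcal M}\|_\diamond\le e^{t\mu}$ for all $t\ge0$.

*Proof.* For each $\tau>0$ there are unit vectors $\psi_0,\psi_1\in\mathbb C^N\otimes\mathbb C^N$ and a unitary $W$ with

$$\|\mathrm{id}+\tau\mathcal M\|_\diamond=\operatorname{Re}\langle\psi_1,W\psi_0\rangle+\tau\operatorname{Re}\operatorname{tr}\big(W\mathcal M(|\psi_0\rangle\langle\psi_1|)\big).$$

As $\tau\to0$ the left side tends to $1$. So every limit point of these triples satisfies $W\psi_0=\psi_1$, and is a probe. The first term on the right is at most $1$. By compactness, $\|\mathrm{id}+\tau\mathcal M\|_\diamond\le1+\tau(\mu+o(1))$. Now use $e^{t\mathcal M}=\lim_r(\mathrm{id}+t\mathcal M/r)^r$. ∎

**Proposition 3.4.** Let $\mathcal L,\mathcal L'$ be Lindbladians and let $\nu=\|\mathcal L'-\mathcal L\|_{\mathcal L,T}$. Then

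$$\tfrac19\min\{\nu,\tfrac13\}\le\Delta_T(\mathcal L,\mathcal L')\le3\nu.$$

The upper bound still holds if $\nu$ is defined using only probes with ancilla dimension $N$.

*Proof.* Put $\mathcal M=\mathcal L'-\mathcal L$.

For the lower bound, fix a probe and let $t=\min\{t_z(\mathcal L,T),1/(3|z(\mathcal M)|)\}\le T$. Then $|e^{tz(\mathcal L)}|\ge1/e$. Apply Lemma 3.2 with $r\to\infty$. By (2.1), the trace distance between the two clock states tends to

$$\tfrac12\big|e^{tz(\mathcal L)}\big|\,\big|e^{tz(\mathcal M)}-1\big|\ge\frac{t|z(\mathcal M)|}{3e}.$$

Take the supremum over $z$.

For the upper bound we may assume $0<\nu\le1/3$. Larger $\nu$ is trivial, and the argument works with any positive upper bound in place of $\nu$. For complex $s$, put $\mathcal L_s=\mathcal L+s\mathcal M$. If $|s|\le1/\nu$, every probe with ancilla dimension $N$ satisfies

$$\operatorname{Re}z(\mathcal L_s)\le-\gamma_z(\mathcal L)+\big(1/T+\gamma_z(\mathcal L)\big)=1/T.$$

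Lemma 3.3 gives $\|e^{t\mathcal L_s}\|_\diamond\le e^{t/T}$.

Fix a strategy of total time at most $T$. For a node $v$, let $t_v$ be the elapsed evolution time. Let $X_v(s)$ be the matrix obtained from the initial state by applying the instrument branches and the maps $e^{t\mathcal L_s}$ along the path to $v$. An instrument together with its outcome is a channel, so it does not increase the trace norm of any matrix. Thus

$$\sum_{w\text{ child of }v}e^{-t_w/T}\|X_w(s)\|_1\le e^{-t_v/T}\|X_v(s)\|_1.$$

By induction, the sum of $\|X_v(s)\|_1$ over the leaves is at most $e$. The function

$$f(s)=\frac12\sum_{v\text{ accepts}}\operatorname{tr}X_v(s)-\frac12\sum_{v\text{ rejects}}\operatorname{tr}X_v(s)$$

is entire, and it is bounded by $e/2$ on $|s|\le1/\nu$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $(e/2)\nu^j$. The advantage of the strategy is therefore

$$|f(1)-f(0)|\le\frac e2\cdot\frac\nu{1-\nu}\le3\nu.\qquad∎$$

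### 3.3 Absorbing a change of jump operators

The next lemma gives the general form of the cancellation behind the hard instances of [LTW26]. Related fidelity bounds appear in [RIG+26, CY26].

**Lemma 3.5.** Let $\mathcal L$ have Hamiltonian $H$ and jump operators $L_a+E_a$. Let $\mathcal L'$ have jump operators $L_a$ and Hamiltonian $H-G$, where

$$G=\frac1{2i}\sum_a\big(L_a^\dagger E_a-E_a^\dagger L_a\big).$$

If $\sum_a\|E_a\|^2\le\mu^2$, then $\Delta_T(\mathcal L,\mathcal L')\le15\mu\sqrt T$ for every $T$.

*Proof.* Expand $z(\mathcal L-\mathcal L')$ using (3.2). The terms quadratic in the $E_a$ have total modulus at most $2\mu^2$. The remaining terms are

$$-i\big(\langle G\rangle_0-\langle G\rangle_1\big)+\sum_a\Big(i\operatorname{Im}\langle y(L_a),x(E_a)\rangle+i\operatorname{Im}\langle y(E_a),x(L_a)\rangle-\operatorname{Re}\langle u(L_a),u(E_a)\rangle\Big).$$

Substitute $y(L_a)=x(L_a)-u(L_a)$ in the first inner product and $x(L_a)=y(L_a)+u(L_a)$ in the second. By (3.1),

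$$\sum_a\operatorname{Im}\langle x(L_a),x(E_a)\rangle=\langle G\rangle_0,\qquad\sum_a\operatorname{Im}\langle y(E_a),y(L_a)\rangle=-\langle G\rangle_1,$$

so the terms involving $G$ cancel. What is left has modulus at most

$$4\sum_a\|u(L_a)\|\,\|E_a\|\le4\mu\sqrt{2\gamma_z(\mathcal L')}.$$

By (3.3), $\|\mathcal L-\mathcal L'\|_{\mathcal L',T}\le2\sqrt2\,\mu\sqrt T+2\mu^2T$. If $\mu\sqrt T\le1$, this is at most $5\mu\sqrt T$, and Proposition 3.4 applies. Otherwise the claim is trivial. ∎

## 4 Algorithm

In Sections 4.1–4.3 we fix any nonempty family $\mathcal Z$ of probes, and the supremum in $\|\cdot\|_{\mathcal L,S}$ ranges over $\mathcal Z$.

### 4.1 The algorithm and guarantee

We choose probes using the following standard lemma.

**Lemma 4.1.** Let $\mathcal A\subset\mathbb C^p$ be nonempty and bounded, and let $\lambda>0$. There are $a_1,\dots,a_{2p}\in\mathcal A$ such that, for all $a\in\mathcal A$ and $v\in\mathbb C^p$,

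$$|\langle a,v\rangle|^2\le3\Big(\lambda\|v\|^2+\sum_j|\langle a_j,v\rangle|^2\Big).$$

*Proof.* Start from any choice and put $G=\lambda I+\sum_ja_ja_j^\dagger$. Suppose that some $a\in\mathcal A$ has $a^\dagger G^{-1}a>3$. Then $G'=G+aa^\dagger$ has $\det G'>4\det G$. Since $\sum_ja_j^\dagger G'^{-1}a_j\le p$, some $j$ has $a_j^\dagger G'^{-1}a_j\le1/2$. Removing this $a_j$ at most halves the determinant. So exchanging $a_j$ for $a$ at least doubles $\det G$.

This can happen at most $p\log_2(1+2p\sup_a\|a\|^2/\lambda)$ times. When no exchange remains, use $|\langle a,v\rangle|^2\le(a^\dagger G^{-1}a)(v^\dagger Gv)$. ∎

Let $\mathcal M_1,\dots,\mathcal M_p$ be linearly independent superoperators whose span contains all differences of elements of $\mathcal C$. Given $\mathcal K\in\mathcal C$ and $S,B>0$, apply Lemma 4.1 to the vectors

$$a_z=t_z(\mathcal K,S)\big(\overline{z(\mathcal M_i)}\big)_{i\le p},\qquad z\in\mathcal Z.$$

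Choose $\lambda$ so that $\lambda\|v\|^2\le1/B$ for the coordinate vector $v$ of every such difference. We obtain probes $z_1,\dots,z_{2p}$, with coherence times $t_j=t_{z_j}(\mathcal K,S)$, such that

$$\|\mathcal M\|_{\mathcal K,S}^2\le3\Big(\frac1B+\sum_j|t_jz_j(\mathcal M)|^2\Big)\qquad\text{for all }\mathcal M\in\mathcal C-\mathcal C.\tag{4.1}$$

> **Algorithm 1.**
>
> **Refine$(\mathcal K,S,\alpha,\beta)$:**
>
> 1. Set $B=\lceil26000\,(p+\ln(1/\beta))/\alpha^2\rceil$. Choose probes satisfying (4.1).
> 2. For each $j$, run the clock experiment for $z_j$ a total of $2B$ times, with time $t_j$ and $\lceil t_j^2\Lambda^2\sqrt B\rceil$ queries. Measure $X$ in half of the runs and $Y$ in the other half. Let $\hat c_j$ be the mean of the $X$ outcomes minus $i$ times the mean of the $Y$ outcomes.
> 3. Let $\hat\zeta_j$ minimize $|e^{t_jz_j(\mathcal K)+\zeta}-\hat c_j|$ over $|\zeta|\le1/3$.
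> 4. Return $\mathcal K'\in\mathcal C$ minimizing $\sum_j|t_jz_j(\mathcal K'-\mathcal K)-\hat\zeta_j|^2$.
>
> **Learn$(T,\alpha,\beta)$:**
>
> 1. Set $J=\max\{0,\lceil\log_2(8\Lambda T)\rceil\}$ and pick any $\mathcal K\in\mathcal C$.
> 2. For $i=0,\dots,J$, replace $\mathcal K$ by Refine$(\mathcal K,\,2^{i-J}T,\,\alpha_i,\,2^{i-J-1}\beta)$. Here $\alpha_i=1/8$ for $i<J$ and $\alpha_J=\alpha$.
> 3. Return $\mathcal K$.

**Theorem 4.2.** Let $\mathcal L\in\mathcal C$ and $0<\alpha,\beta<1$. With probability at least $1-\beta$, Learn$(T,\alpha,\beta)$ returns $\widehat{\mathcal L}$ with $\|\widehat{\mathcal L}-\mathcal L\|_{\mathcal L,T}\le\alpha$. Its total evolution time is $O\big(p(p+\log(1/\beta))\,T/\alpha^2\big)$.

### 4.2 Proof of correctness

**Lemma 4.3.** Suppose that $\|\mathcal K-\mathcal L\|_{\mathcal L,S}\le1/4$. With probability at least $1-\beta$, Refine$(\mathcal K,S,\alpha,\beta)$ returns $\mathcal K'$ with $\|\mathcal K'-\mathcal L\|_{\mathcal L,S}\le\alpha$.

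*Proof.* We first check that $\mathcal K$ predicts all coherence times. For each $z\in\mathcal Z$,

$$\Big|\frac1{t_z(\mathcal K,S)}-\frac1{t_z(\mathcal L,S)}\Big|\le|z(\mathcal K-\mathcal L)|\le\frac1{4t_z(\mathcal L,S)},$$

and hence

$$\frac34\le\frac{t_z(\mathcal L,S)}{t_z(\mathcal K,S)}\le\frac54.\tag{4.2}$$

In particular, $\zeta_j=t_jz_j(\mathcal L-\mathcal K)$ satisfies $|\zeta_j|\le1/3$.

Put $c_j=e^{t_jz_j(\mathcal L)}=e^{t_jz_j(\mathcal K)+\zeta_j}$. Since $\zeta_j$ is a candidate in step 3,

$$\big|e^{t_jz_j(\mathcal K)+\hat\zeta_j}-c_j\big|\le2|\hat c_j-c_j|.$$

We have $|e^{t_jz_j(\mathcal K)}|\ge1/e$, so (2.1) gives $|\hat\zeta_j-\zeta_j|\le3e|\hat c_j-c_j|\le9|\hat c_j-c_j|$.

Next we bound the statistical error. By Lemma 3.2, $|\mathbb E\hat c_j-c_j|\le1/\sqrt B$. The real and imaginary parts of $\sqrt B(\hat c_j-\mathbb E\hat c_j)$ are $4p$ independent random variables. By Hoeffding's lemma, each such variable $\xi$ satisfies $\mathbb Ee^{s\xi}\le e^{s^2/2}$, and hence $\mathbb Ee^{\xi^2/4}\le\sqrt2$. By Markov's inequality, their squares sum to at most $6p+4\ln(1/\beta)$ with probability at least $1-\beta$. On this event,

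$$E:=\sum_j|\hat\zeta_j-\zeta_j|^2\le81\cdot\frac2B\big(8p+4\ln(1/\beta)\big)\le\frac{1296\,(p+\ln(1/\beta))}B.$$

The true $\mathcal L$ is a candidate in step 4, with objective value $E$. The triangle inequality gives $\sum_j|t_jz_j(\mathcal K'-\mathcal L)|^2\le4E$. By (4.2) and (4.1),

$$\|\mathcal K'-\mathcal L\|_{\mathcal L,S}^2\le\frac{25}{16}\cdot3\Big(\frac1B+4E\Big)\le\alpha^2.\qquad∎$$

*Proof of the accuracy claim in Theorem 4.2.* Put $S_i=2^{i-J}T$. Since $S_0\le1/(8\Lambda)$, the initial guess satisfies $\|\mathcal K-\mathcal L\|_{\mathcal L,S_0}\le2\Lambda S_0\le1/4$. By (3.3), error $1/8$ at horizon $S_i$ implies error at most $1/4$ at horizon $S_{i+1}$. So Lemma 4.3 applies in each round, provided the earlier rounds succeeded. The failure probabilities sum to less than $\beta$. ∎

### 4.3 Evolution time and time resolution

Let $B_i$ be the value of $B$ in round $i$, so that $B_i=O\big((p+\log(1/\beta)+J-i)/\alpha_i^2\big)$. Round $i$ runs $4pB_i$ experiments, each of duration at most $S_i=2^{i-J}T$. Summing over $i$ gives the evolution time in Theorem 4.2.

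*Proof of Theorem 1.1.* Let $\mathcal Z$ consist of the probes with ancilla dimension $N$, and take $\alpha=\delta/3$ and $\beta=0.01$. Theorem 4.2 and Proposition 3.4 give items 1 and 2. The number of experiments is $O(p^2/\delta^2+pJ(p+J))$, which gives item 3.

For item 4, note that $\Lambda T\ge1$ implies $S_0\ge1/(16\Lambda)$. So $1/(17\Lambda)\le t_j\le S_i$ in round $i$. Each query of that round lasts at least $\min\{t_j,1/(2S_i\Lambda^2\sqrt{B_i})\}$, and $S_i\sqrt{B_i}=O(\sqrt p\,T/\delta)$. ∎

### 4.4 Applications to specific settings

For any function $f:\mathcal C\to\mathbb R$, define

$$\omega_f(\mathcal L,T)=\sup\big\{|f(\mathcal K)-f(\mathcal L)|:\mathcal K\in\mathcal C,\ \Delta_T(\mathcal K,\mathcal L)\le1/4\big\}.$$

This is Le Cam's two-point benchmark at $\mathcal L$. For every $\varepsilon<\omega_f(\mathcal L,T)/2$ there is a $\mathcal K$ such that no strategy of time $T$ estimates $f$ within $\varepsilon$, with probability $2/3$, at both $\mathcal L$ and $\mathcal K$. Such a strategy would distinguish the two with advantage $1/3$. Theorem 1.1 with $\delta=1/4$ immediately gives the following.

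**Corollary 4.4 (Every property at once).** In evolution time $O(p^2T)$ one can find $\widehat{\mathcal L}$ such that, with probability at least $0.99$, every $f$ satisfies $|f(\widehat{\mathcal L})-f(\mathcal L)|\le\omega_f(\mathcal L,T)$.

Here are two explicit guarantees. The learner need not know $v$, $\mathcal J$, or $C$ when it collects its data.

**Corollary 4.5 (Noise rates and protected terms).** Let $\widehat{\mathcal L}$ be a $(T,\delta)$-twin of an $n$-qubit Lindbladian $\mathcal L$, with $\delta<1/27$.

1. For every unit vector $v$,
$$|v^\dagger(\widehat D-D)v|\le14\delta\max\Big\{1/T,\sqrt{v^\dagger Dv/T}\Big\}.$$
2. Let $\mathcal J$ be the span of $I$ and the jump operators of $\mathcal L$. Let $C$ be Hermitian, with $\|C\|_1=2$ and $\operatorname{tr}(CB^\dagger A)=0$ for all $A,B\in\mathcal J$. There is a probe $z$, depending only on $C$ and $\mathcal J$, such that $z(\mathcal L)=-i\operatorname{tr}(CH)$ and $|iz(\widehat{\mathcal L})-\operatorname{tr}(CH)|\le9\delta/T$.

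*Proof.* By Proposition 3.4, every probe satisfies $|z(\widehat{\mathcal L}-\mathcal L)|\le9\delta(1/T+\gamma_z(\mathcal L))$.

For item 1, put $\phi=\sum_Pv_PP\Phi$. Take $\psi_0=\Phi$ and $W=I+(e^{i\theta}-1)|\phi\rangle\langle\phi|$. Then $z(\mathcal L)=(e^{i\theta}-1)v^\dagger Dv$, and likewise for $\widehat{\mathcal L}$. With $\kappa=|e^{i\theta}-1|$ we have $\gamma_z(\mathcal L)=\kappa^2v^\dagger Dv/2$. Choose $\kappa=\min\{1,(Tv^\dagger Dv)^{-1/2}\}$.

For item 2, $C$ is traceless, so it is a difference $\rho_0-\rho_1$ of states. Let $\psi_0,\psi_1$ purify them. The families $(A\psi_0)_{A\in\mathcal J}$ and $(A\psi_1)_{A\in\mathcal J}$ have the same inner products, so some unitary $W$ maps the first to the second. Then $x(L_a)=y(L_a)$. By (3.2), $z(\mathcal L)=-i\operatorname{tr}(CH)$ and $\gamma_z(\mathcal L)=0$. ∎

The next corollary places two familiar rates under one statement, though with a worse dependence on dimension. These are the $1/T$ infidelity of state tomography [HHJ+17] and the $1/T$ diamond error of unitary tomography [HKOT23].

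**Corollary 4.6 (Channels).** Let $\mathcal N$ belong to a known compact set of channels on $\mathbb C^N$ of affine dimension $p$. With $O(p^2T/\delta^2)$ queries in expectation one can find, with probability at least $0.99$, a channel that no adaptive $T$-query strategy distinguishes from $\mathcal N$ with advantage more than $\delta$.

*Proof.* Let $\mathcal X$ flip a flag qubit, and put $\mathcal L_{\mathcal N}=\mathcal N\otimes\mathcal X-\mathrm{id}$. This is a Lindbladian that depends affinely on $\mathcal N$. The channel $e^{t\mathcal L_{\mathcal N}}$ applies $\mathcal N\otimes\mathcal X$ a Poisson number of times, with mean $t$. So Theorem 1.1 finds a $(2T,\delta/2)$-twin $\mathcal L_{\widehat{\mathcal N}}$ within the stated number of queries.

Conversely, one use of $\mathcal N$ can be simulated by evolving in short steps until the flag is seen to flip. The error vanishes with the step size. In this limit, the time needed for $T$ flips has mean $T$ and is independent of the channel and of the strategy's output. It is at most $2T$ with probability at least $1/2$. If we reject when time runs out, any $T$-query strategy keeps at least half of its advantage. ∎

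Finally, the factor $n^2$ is needed only against global experiments. For a set $V$ of qubits, define the reduced generator

$$\mathcal L_V(\rho)=\operatorname{tr}_{\overline V}\,\mathcal L\big(\rho\otimes I/2^{n-|V|}\big).$$

**Corollary 4.7 (Local twins).** Let $\mathcal L$ have constant range on a known graph of bounded degree, with a known bound on its norm. With probability at least $0.99$, one can learn $(T,\delta)$-twins of $\mathcal L_V$ for all balls $V$ of a given constant radius, in total evolution time $O(T\log(n)/\delta^2)$.

*Proof.* Resetting the qubits outside $V$ to the maximally mixed state between short steps implements $e^{t\mathcal L_V}$ to any accuracy, in evolution time $t$. In particular, $\mathcal L_V$ is a Lindbladian.

Color the balls with $O(1)$ colors so that balls of the same color are disjoint and no term meets two of them. The reduced generator on the union of a color class is then the sum of the reduced generators of its balls. So these balls evolve independently and can be learned concurrently. Apply Theorem 4.2 to each, with $p=O(1)$, $\alpha=\delta/3$, and $\beta=1/(200n)$. ∎

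## 5 Structure learning in polynomial time

For a set $\mathcal P$ of non-identity Paulis, let $\mathcal R(\mathcal P)$ be the set of non-identity Paulis proportional to a product of two elements of $\mathcal P\cup\{I\}$. It contains $\mathcal P$ and has at most $|\mathcal P|^2$ elements.

### 5.1 Known support

**Proposition 5.1.** Let $\mathcal P$ be a known set of $q$ Paulis. Let $\mathcal C$ consist of all Lindbladians (1.1) that use only Paulis from $\mathcal P$, with coefficients of magnitude at most $b$. For $b,T\ge1$, a $(T,\delta)$-twin of $\mathcal L\in\mathcal C$ can be learned with probability at least $0.999$ in evolution time $\mathrm{poly}(q)\,T/\delta^2$. The gate count and classical time are $\mathrm{poly}(n,q,b,T,1/\delta)$.

*Proof.* Here $p=q^2+q$ and $\Lambda\le4bq^2$. We construct a tractable family of probes and run Algorithm 1 with it.

**The family.** By (3.1), the values of a probe on $\mathcal C$ depend linearly on the Gram matrix $\Gamma$ of the $2q+1$ vectors $x(P),y(P)$, for $P\in\mathcal P\cup\{I\}$. The vector $x(I)=y(I)$ is listed once. The $x$-block of $\Gamma$ has entries $\langle QP\rangle_0$, and the $y$-block has entries $\langle QP\rangle_1$.

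For a real vector $c$ indexed by $\mathcal R(\mathcal P)$ with $\|c\|_1\le1$, put $\rho_c=2^{-n}(I+\sum_Rc_RR)$. Let $\mathcal G$ be the set of matrices $\Gamma\succeq0$ whose two blocks have entries $\operatorname{tr}(\rho_cQP)$ and $\operatorname{tr}(\rho_{c'}QP)$ for some such $c,c'$. This is the feasible set of a semidefinite program of polynomial size.

**Each $\Gamma\in\mathcal G$ comes from an efficient probe.** The state $\rho_c$ has the purification

$$\psi_0=\sqrt{1-\|c\|_1}\;\Phi\otimes|0\rangle+\sum_R\sqrt{|c_R|/2}\;\big(I+\operatorname{sgn}(c_R)R\big)\Phi\otimes|R\rangle.$$

Define $\psi_1$ in the same way from $c'$. Work in the product of the Bell basis and the computational basis. All the vectors $P\psi_0,P\psi_1$ lie in the span of $\mathrm{poly}(q)$ known basis vectors, and we include at least $2q+1$ basis vectors in this list.

In this span, choose vectors $x_P,y_P$ with Gram matrix $\Gamma$. Families with equal Gram matrices differ by a unitary. So there are unitaries $U_0,U_1$ on the span with $U_0P\psi_0=x_P$ and $U_1P\psi_1=y_P$. Let $W=U_1^\dagger U_0$, extended by the identity. Then $W\psi_0=\psi_1$, and this probe has Gram matrix $\Gamma$. Decomposing into two-level unitaries implements $\psi_0$ and controlled-$W$ with $\mathrm{poly}(n,q)$ gates. Let $\mathcal Z$ be the family of these probes.

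**The family loses only a factor $q^2$.** The probe with $\psi_0=\Phi$ and $W=I$ vanishes on Lindbladians. Let $\Gamma_0$ be its Gram matrix. If $\Gamma$ comes from an arbitrary probe $z$, then

$$q^{-2}\Gamma+(1-q^{-2})\Gamma_0\in\mathcal G,$$

with $c_R=q^{-2}\langle R\rangle_0$ and $c'_R=q^{-2}\langle R\rangle_1$. So $\mathcal Z$ contains a probe that equals $z/q^2$ on $\mathcal C$. Its coherence time is at least that of $z$. Hence, on differences of elements of $\mathcal C$, the seminorm over $\mathcal Z$ is at least $q^{-2}$ times the full seminorm. It suffices to use Theorem 4.2 with $\alpha=\delta/(3q^2)$.

**The classical steps are efficient.** In Lemma 4.1 we need to find $z$ with $a_z^\dagger G^{-1}a_z>3$. Consider the real and imaginary parts of the coordinates of $G^{-1/2}a_z$, and their negatives. Each of these $4p$ quantities has the form $\ell(\Gamma)/w(\Gamma)$, where $\ell$ is linear and $w=1+S\gamma_z(\mathcal K)\ge1$ is affine.

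For each one, maximize $\ell-3w$ over $\mathcal G$ to additive error $1$. Either we find a point with $\ell-3w\ge-1$, and hence $\ell/w\ge2$, or we learn that $\ell/w\le3$ everywhere. So we either find an exchange or certify that $a_z^\dagger G^{-1}a_z\le18p$ for all $z\in\mathcal Z$. This gives (4.1) with $18p$ in place of $3$, and we compensate by multiplying $B$ by $6p$. The number of exchanges is polynomial, by the proof of Lemma 4.1.

Step 3 of Refine is a search over a disc, and step 4 is a convex program. Both $\mathcal G$ and $\mathcal C$ are polynomially bounded and contain explicit balls of inverse-polynomial radius in their affine hulls. So all these programs can be solved to inverse-polynomial precision in polynomial time. Errors of this size, in the programs and in the circuits, are absorbed by increasing $B$ by a constant factor. ∎

### 5.2 Finding the support

*Proof of Theorem 1.3.* Let $\mathcal P$ be the unknown set of Paulis, and put $\mathcal R=\mathcal R(\mathcal P)$. The algorithm has three stages, with time budgets $T_1,T_2,T_3$ fixed below. We take all step sizes $\tau$ inverse-polynomially small, so that the accumulated $O(\tau^2)$ errors in stages 1 and 2 change probabilities by at most $0.001$.

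**Stage 1: the dissipator.** Repeat the following $T_1/\tau$ times: prepare $\Phi$, evolve for time $\tau$, and measure in the Bell basis. To first order, an outcome $P\ne I$ has probability $\tau D_{PP}$. Let $\mathcal P_1\subseteq\mathcal P$ be the set of non-identity outcomes. Then

$$\mathbb E\sum_{P\notin\mathcal P_1}D_{PP}\le\sum_PD_{PP}\,e^{-T_1D_{PP}}\le m/T_1.$$

Split each jump operator into its part on $\mathcal P_1$ and a remainder $E_a$. By Cauchy–Schwarz, $\sum_a\|E_a\|^2\le m\sum_{P\notin\mathcal P_1}D_{PP}$. By Markov's inequality and Lemma 3.5, with probability at least $0.999$ there is a Lindbladian $\mathcal L'$ with

$$\Delta_S(\mathcal L,\mathcal L')=O\big(m\sqrt{S/T_1}\big)\qquad\text{for all }S.\tag{5.1}$$

Its jump operators use only $\mathcal P_1$. Its Hamiltonian $H'=\sum_Rh'_RR$ uses only $\mathcal R$. Its coefficients have magnitude at most $2m$.

**Stage 2: the Hamiltonian.** We analyze this stage as if the system evolved under $\mathcal L'$. Fix a threshold $\varepsilon>0$, and identify Paulis up to phase with $\mathbb F_2^{2n}$. A trial proceeds as follows.

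1. Choose a random linear map $\chi:\mathbb F_2^{2n}\to\mathbb F_2^r$, where $r=\lceil\log_2(2m^2)\rceil$.
2. Prepare $\Phi$ and evolve in steps of size $\tau$ for a time $t$ uniform in $[0,1/\varepsilon]$.
3. After each step, measure only the value of $\chi$ on the Bell label. If it is nonzero and equals $\chi(P)$ for some $P\in\mathcal P_1$, apply one such $P$.
4. At the end, measure in the Bell basis.

Let $\mathcal E$ be the channel in item 3. Fix $R\in\mathcal R\setminus\mathcal R(\mathcal P_1)$ with $|h'_R|\ge\varepsilon$. By pairwise independence, with probability at least $2^{-r-1}$ the Pauli $R$ is the only element of $\mathcal R$ in $\ker\chi$. In that case $\chi$ is injective on $\mathcal P_1\cup\{I\}$. So, for $\rho$ supported on $\operatorname{span}\{\Phi,R\Phi\}$, for $P,Q\in\mathcal P_1$, and for $R'\in\mathcal R$,

$$\mathcal E(P\rho Q)=\mathcal E(QP\rho)=\mathcal E(\rho QP)=\mathbf 1_{P=Q}\,\rho,\qquad\mathcal E([R',\rho])=\mathbf 1_{R'=R}\,[R,\rho].$$

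It follows that $\mathcal E(\rho)=\rho$ and $\mathcal E(\mathcal L'(\rho))=-ih'_R[R,\rho]$. The state thus evolves by $e^{-ith'_RR}$, and the final outcome is $R$ with probability $\mathbb E\sin^2(h'_Rt)\ge1/4$.

Hence $O(m^2\log(2m))$ trials find every such $R$ with probability at least $0.999$. They take time $T_2=O(m^2\log(2m)/\varepsilon)$. Let $\mathcal P_2$ consist of $\mathcal R(\mathcal P_1)$ and all non-identity outcomes. Delete the terms of $H'$ outside $\mathcal P_2$, and call the result $\mathcal L''$. Then $\|\mathcal L'-\mathcal L''\|_\diamond\le2m^2\varepsilon$, so Proposition 3.4 gives

$$\Delta_S(\mathcal L',\mathcal L'')\le6m^2\varepsilon S\qquad\text{for all }S.\tag{5.2}$$

**Stage 3: the twin.** Run Proposition 5.1 on $\mathcal P_2$, with $b=2m$ and accuracy $\delta/2$. Since $|\mathcal P_2|=O(m^2\log(2m))$, we can fix its budget $T_3=\mathrm{poly}(m)\,T/\delta^2\ge T/\delta^2$ in advance.

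**Putting the stages together.** Set $\varepsilon=10^{-4}/(m^2T_3)$ and $T_1=Cm^2(T_2+T_3)$, for a large constant $C$. By (5.1), replacing $\mathcal L$ with $\mathcal L'$ in stages 2 and 3 changes the output distribution by at most $0.001$. By (5.2), the same is true of replacing $\mathcal L'$ with $\mathcal L''$ in stage 3. So with probability at least $0.99$, both bounds hold and the output is a $(T,\delta/2)$-twin of $\mathcal L''$.

Finally, since $T\le\delta^2T_3$, the same two bounds give $\Delta_T(\mathcal L,\mathcal L'')\le\delta/2$. The triangle inequality completes the proof. ∎

## 6 Lower bound

### 6.1 Hard instance

Let $\ell=\lfloor n/2\rfloor$, and write $A_j=Z_{2j-1}$ and $B_j=Z_{2j}$ for $j\le\ell$. Put $\eta=150\delta/(\ell T)$. For $\sigma\in\{\pm1\}^\ell$, let $\mathcal L_\sigma$ have Hamiltonian

$$H_\sigma=\eta\sum_{j\le\ell}\sigma_jA_jB_j$$

and jump operators

$$A_j\ \ (j\le\ell),\qquad B_j-B_{j+1}\ \ (j<\ell),\qquad T^{-1/2}B_1.$$

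These Lindbladians are two-local and have range two. Their coefficients have magnitude at most $3$.

**Lemma 6.1 (Distant signs are easy to distinguish).** If $\sigma$ and $\sigma'$ differ in at least $\ell/10$ places, then $\Delta_T(\mathcal L_\sigma,\mathcal L_{\sigma'})>2\delta$.

*Proof.* Let $\psi_0$ be a computational basis state with $A_j=\sigma_j$ and $B_j=1$ for all $j$. Let $W$ flip all even qubits. Then $u(A_j)=u(B_j-B_{j+1})=0$ and $\|u(B_1)\|=2$. So $\gamma_z=2/T$, and the coherence time is $T/3$.

If the signs differ in $d$ places, (3.2) gives $|z(\mathcal L_\sigma-\mathcal L_{\sigma'})|=4\eta d$. Thus

$$\|\mathcal L_{\sigma'}-\mathcal L_\sigma\|_{\mathcal L_\sigma,T}\ge4\eta dT/3\ge20\delta.$$

Since $20\delta\le1/3$, Proposition 3.4 gives $\Delta_T\ge20\delta/9$. ∎

**Lemma 6.2 (Neighboring signs are hard to distinguish).** If $\sigma$ and $\sigma'$ differ in one place, then for every $S>0$,

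$$\Delta_S(\mathcal L_\sigma,\mathcal L_{\sigma'})\le3\eta\sqrt{2(\ell+T)S}.$$

*Proof.* Let $j$ be that place, and fix any probe. By (3.1) and (3.2),

$$|z(\mathcal L_\sigma-\mathcal L_{\sigma'})|=2\eta\,\big|\langle x(A_j),x(B_j)\rangle-\langle y(A_j),y(B_j)\rangle\big|\le2\eta\big(\|u(A_j)\|+\|u(B_j)\|\big).$$

The map $u$ is linear, so

$$u(B_j)=\sqrt T\,u(T^{-1/2}B_1)-\sum_{i<j}u(B_i-B_{i+1}).$$

The squared norms of $u$ on the jump operators sum to $2\gamma_z(\mathcal L_\sigma)$. By Cauchy–Schwarz,

$$\|u(A_j)\|+\|u(B_j)\|\le\sqrt{2(\ell+T)\,\gamma_z(\mathcal L_\sigma)}.$$

Now (3.3) gives $\|\mathcal L_{\sigma'}-\mathcal L_\sigma\|_{\mathcal L_\sigma,S}\le\eta\sqrt{2(\ell+T)S}$. Apply Proposition 3.4. ∎

### 6.2 Lower bound proof

*Proof of Theorem 1.2.* We use Assouad's method. Let the learner have total evolution time $S$, and draw $\sigma$ uniformly. From the output $\widehat{\mathcal L}$, choose $\hat\sigma$ minimizing $\Delta_T(\widehat{\mathcal L},\mathcal L_{\hat\sigma})$.

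If the learner succeeds, then $\Delta_T(\mathcal L_\sigma,\mathcal L_{\hat\sigma})\le2\delta$. By Lemma 6.1, $\hat\sigma$ is then wrong in fewer than $\ell/10$ places. So the expected fraction of wrong places is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

Let $\Delta$ be the bound in Lemma 6.2. For two sign vectors that differ only at $j$, the two probabilities that $\hat\sigma_j$ is wrong sum to at least $1-\Delta$. So the expected fraction of wrong places is at least $(1-\Delta)/2$. Hence $\Delta\ge1/5$, and

$$S\ge\frac1{450\,\eta^2(\ell+T)}=\Omega\Big(\frac{n^2T^2}{\delta^2(n+T)}\Big).\qquad∎$$

### 6.3 Fixed time resolution

**Proposition 6.3.** Let $\mathcal L_\pm$ be the two-qubit Lindbladians with Hamiltonians $\pm Z_1/T$ and jump operator $L=Z_1+2Z_2$. Fix $\tau>0$ and let $T$ be large. Suppose that a learner makes only queries of duration at least $\tau$, and outputs a $(T,1/60)$-twin of each of $\mathcal L_\pm$ with probability at least $2/3$. Then its total evolution time is $\Omega_\tau(T^2)$.

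*Proof.* The matrix $C=(2Z_1-Z_2)/4$ has trace norm $2$ and is orthogonal to $I$, $L$, and $L^2$. The probe in Corollary 4.5(2) therefore has $z(\mathcal L_\pm)=\mp2i/T$. By Proposition 3.4, $\Delta_T(\mathcal L_+,\mathcal L_-)\ge1/27>2/60$. So no output is a twin of both, and the learner determines the sign with probability at least $2/3$.

Cut each query into pieces of duration $t\in[\tau,2\tau]$. A piece multiplies the density matrix entrywise by a matrix $K_\pm$ with unit diagonal. Each $K_\pm$ is conjugate, by a diagonal unitary, to the Gaussian kernel $(e^{-t(\lambda-\lambda')^2/2})$ on the four distinct eigenvalues of $L$. Its least eigenvalue is therefore bounded below by a positive constant depending only on $\tau$. Also, $\|K_+-K_-\|=O_\tau(1/T)$.

So for some $c=c(\tau)>0$, both matrices

$$\tfrac12(K_++K_-)\pm\tfrac{cT}2(K_+-K_-)$$

are positive semidefinite with unit diagonal, and they define channels. The matrix $K_\pm$ is their mixture with weight $\frac12\big(1\pm\frac1{cT}\big)$ on the first. A learner with evolution time $S$ can thus be simulated from at most $S/\tau$ tosses of a coin with this bias. Determining the sign of the bias takes $\Omega(c^2T^2)$ tosses. ∎

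## References

[ACE+25] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.

[ACG+26] I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.

[BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. arXiv:2405.00082.

[BMV23] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.

[CDP08] G. Chiribella, G. M. D'Ariano, P. Perinotti. Memory effects in quantum channel discrimination. Phys. Rev. Lett., 2008.

[CGO+26] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.

[CY26] Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.

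[DCS17] R. Demkowicz-Dobrzański, J. Czajkowski, P. Sekatski. Adaptive quantum metrology under general Markovian noise. Phys. Rev. X, 2017.

[GZJD20] W. Górecki, S. Zhou, L. Jiang, R. Demkowicz-Dobrzański. Optimal probes and error-correction schemes in multi-parameter quantum metrology. Quantum, 2020.

[HHJ+17] J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. IEEE Trans. Inf. Theory, 2017.

[HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS, 2023.

[HMNW25] Z. Huang, J. J. Meyer, T. Nuradha, M. M. Wilde. Query complexities of quantum channel discrimination and estimation: a unified approach. arXiv:2511.10832.

[HTFS23] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. Phys. Rev. Lett., 2023.

[KLY15] S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys. Rev. A, 2015.

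[KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[LP61] G. Lumer, R. S. Phillips. Dissipative operators in a Banach space. Pacific J. Math., 1961.

[LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[LTW26] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.

[MBFR26] T. Möbus, T. Bergamaschi, D. Stilck França, C. Rouzé. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652.

[RIG+26] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.

[SLPH26] R. Salzmann, L. Lami, M. B. Plenio, S. F. Huelga. Discriminating Lindbladian dynamics. arXiv:2610.03629.

[Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

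[YF17] H. Yuan, C.-H. F. Fung. Fidelity and Fisher information on quantum channels. New J. Phys., 2017.

[ZJ21] S. Zhou, L. Jiang. Asymptotic theory of quantum channel estimation. PRX Quantum, 2021.

[ZZPJ18] S. Zhou, M. Zhang, J. Preskill, L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. Nat. Commun., 2018.
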